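# Comparing Relaxations of Binary Neural Networks Using Two Forward Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Yang, Ðurašinović, Lasserre, Magron and Zhao on the verification of Binary Neural Networks (BNNs). The theorem says that their tightened first-order semidefinite relaxation loses nothing by exploiting sparsity, dominates both the standard semidefinite relaxation and the linear one, and is strictly better than the standard one for some affine objective. The original argument for strictness uses a moment matrix on the last two hidden layers. We replace it by the average of two forward passes, which works for every depth and every input box. The remaining claims follow from polynomial identities and from completing squares. The only external result used is Farkas' lemma.

## 1 Introduction

BNNs are cheap to store and to evaluate, but small changes of the input can alter their predictions. To certify robustness, one bounds an objective from below over all executions of the network on a given input region. Linear Programming (LP) and Semidefinite Programming (SDP) relaxations supply such bounds, so it is useful to know how they are ordered.

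Yang et al. (2025) introduced a standard and a tightened first-order SDP relaxation for this task. Their Theorem 4.1 compares the tightened relaxation with its sparse version, with the standard relaxation, and with the LP. Its delicate part is the strict comparison, where one must show that the standard relaxation has no certificate for a certain inequality, whatever the network.

### 1.1 Contribution

- We rule out such a certificate by evaluating it at two points. Both are forward passes from the same input, with one first-layer neuron forced to $+1$ and to $-1$, respectively. No moment matrix has to be constructed or extended to other layers. This also repairs the original argument, whose matrix does not always extend (Remark A.1).
- The same proof gives slightly more. Strictness holds already with one hidden layer, and on any input box, even one on which no neuron changes sign.
- We prove the equality of the sparse and dense bounds by completing squares in one explicit order. This replaces a three-case verification of the running intersection property and an appeal to the chordal decomposition theorem.

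### 1.2 Related works

**SDP-based verification:** Raghunathan et al. (2018) applied SDP relaxations to ReLU networks. Batten et al. (2021) combined layerwise SDPs with linear cuts, and Lan et al. (2022) added products of linear constraints in the manner of Sherali & Adams (1990). Azuma et al. (2026) study the exactness of second-order sparse relaxations for one ReLU layer.

**BNN verification:** The linear relaxation of the sign function used here is that of Amir et al. (2021). Kim & Luedtke (2025) develop stronger integer programming formulations. The closest work is Yang et al. (2025), which contains the only earlier proof of Theorem 4.1 that we know. The SDP relaxations, the variable blocks and, up to normalization, identities (5) and (6) below are theirs. So is the idea of using an LP constraint as the separating objective.

**Sparse decompositions:** Lemma A.1 is a special case of the decomposition of positive semidefinite matrices with chordal pattern (Griewank & Toint, 1984; Agler et al., 1988). Its proof by elimination is classical; see Kakimura (2009) and Vandenberghe & Andersen (2015). We include that proof in full and claim no novelty for it.

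### 1.3 Notations and preliminaries

The *cone generated* by a family of polynomials is the set of their finite combinations with nonnegative real coefficients. A *square* always means the square of an affine function, so nonnegative constants are squares. We set $\operatorname{sign}(0)=1$.

**Farkas' lemma** (Schrijver, 1986, Corollary 7.1h). *Let $a_1,\dots,a_m$ be affine functions such that $P=\{\mathbf x: a_j(\mathbf x)\ge0 \text{ for all } j\}$ is nonempty. Every affine function that is nonnegative on $P$ lies in the cone generated by $1,a_1,\dots,a_m$.*

## 2 Main ingredients

### 2.1 Binary Neural Networks

The variables are the input $\mathbf x_0\in\mathbb R^{n_0}$ and the hidden layers $\mathbf x_1,\dots,\mathbf x_L$, with $L\ge1$. A *neuron* is a coordinate $y$ of some $\mathbf x_i$ with $i\geq 1$. It has weights $\mathbf w\in\{-1,0,1\}^{n_{i-1}}$ and a bias $b\in\mathbb R$, and we write
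$$z=\langle\mathbf w,\mathbf x_{i-1}\rangle+b,\qquad N=\|\mathbf w\|_1 .$$
A forward pass sets $y=\operatorname{sign}(z)$, layer after layer. Yang et al. assume $|b|<N$ for every neuron. We need only the consequence that some first-layer neuron has $\mathbf w\ne\mathbf 0$.

The input region is a box
$$\mathbf B=\{\mathbf x_0:\|\mathbf x_0-\bar{\mathbf x}\|_\infty\le\varepsilon\}\subseteq[-1,1]^{n_0},\qquad \varepsilon>0 .$$
This includes the rescaled case $\mathbf B=[-1,1]^{n_0}$. In the coordinates $t_k=(x_{0,k}-\bar x_k)/\varepsilon$, the box is given by $1-t_k^2\ge0$.

### 2.2 Problem formulation

For each neuron and each $s\in\{-1,1\}$, put
$$
\begin{aligned}
p_s&=(y-s)z,\\
q_s&=(1+sy)(N+sb-sz),\\
\ell_s&=(N+sb)(1+sy)-2sz .
\end{aligned}\tag{1}
$$
In the notation of Yang et al., $p_{-1},p_1,q_1,q_{-1},\ell_1,\ell_{-1}$ are the entries of $\tilde{\mathbf g}^1,\tilde{\mathbf g}^2,\tilde{\mathbf g}^{\rm t1},\tilde{\mathbf g}^{\rm t2},\mathbf g^1_{\rm LIN},\mathbf g^2_{\rm LIN}$, in this order. The $q_s$ are their *tautologies*.

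An objective $f$ of degree at most two is minimized under one of the following systems.

| System | For each input coordinate | For each neuron |
|---|---|---|
| standard | $1-t_k^2\ge0$ | $\pm(1-y^2)\ge0,\quad yz\ge0$ |
| tightened | $1-t_k^2\ge0$ | $\pm(1-y^2)\ge0,\quad p_{\pm1}\ge0,\quad q_{\pm1}\ge0$ |
| linear | $1\pm t_k\ge0$ | $1\pm y\ge0,\quad \ell_{\pm1}\ge0$ |

For affine $f$, the minimum under the linear system is $\tau_{\rm LP}(f)$.

### 2.3 Dense and sparse relaxations

At the first order of the hierarchy of Lasserre (2001), the multipliers of quadratic constraints are constants. Accordingly, let $\mathcal C$ be the cone generated by all squares and the standard constraint polynomials. Let $\mathcal T$ be the cone generated by all squares and the tightened constraint polynomials. The two dense bounds are
$$\tau^1(f)=\sup\{\lambda:f-\lambda\in\mathcal C\},\qquad \tau^1_{\rm tighter}(f)=\sup\{\lambda:f-\lambda\in\mathcal T\}.$$

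The sparse relaxations use the following *blocks* of variables (Yang et al., 2025, Appendix A.4):

- $\{x_{0,k}\}\cup\mathbf x_1$, for each $k$;
- $\mathbf x_i\cup\mathbf x_{i+1}$, for $1\le i\le L-2$;
- $\mathbf x_{L-1}\cup\{x_{L,k}\}$, for each $k$, if $L\ge2$.

The cones $\mathcal C_{\rm cs}\subseteq\mathcal C$ and $\mathcal T_{\rm cs}\subseteq\mathcal T$ keep all constraint polynomials, but allow only squares whose variables lie in a single block. They define $\tau^1_{\rm cs}$ and $\tau^1_{\rm tighter,cs}$ in the same way.

Call a polynomial of degree at most two *local* if each of its monomials has all its variables in one block. Affine functions and all constraint polynomials are local. As in Yang et al. (2025, Section 2.3), the objective is assumed local. Otherwise it has no sparse certificate at all.

## 3 Comparison of the standard SDP and LP bounds

Fix a first-layer neuron $y$ with $\mathbf w\neq\mathbf 0$, and choose $s\in\{-1,1\}$ such that $c:=s\,z(\bar{\mathbf x})\ge0$. The set $K=\{k:w_k\ne0\}$ has $N$ elements. Put
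$$Y=sy,\qquad T_k=sw_kt_k\ \ (k\in K),\qquad Z=sz=c+\varepsilon\sum_{k\in K}T_k .$$
The maximum of $Z$ on $\mathbf B$ is $u:=c+\varepsilon N>0$. Our separating objective is the affine function
$$f_\star=u(1+Y)-2Z. \tag{2}$$

**Theorem 3.1.** *For every depth $L\ge1$ and every box $\mathbf B$,*
$$\tau^1(f_\star)\le-u\le-\varepsilon N. \tag{3}$$
*If $\mathbf B=[-1,1]^{n_0}$, then also $\tau_{\rm LP}(f_\star)\ge0$.*

*Sketch of proof.* Take an input with $Z=u$ and run the network twice, forcing $Y=1$ and then $Y=-1$. The only standard constraint that can fail is $yz\geq 0$, and the two values of $yz$ cancel. The two values of $f_\star$ average to $-u$. Appendix A.1 has the details.

The last assertion recovers the separation $\tau_{\rm LP}>\tau^1$ of Yang et al. (2025, Theorem 3.1), under their normalization of the input region.

## 4 The tightened first-order relaxation

**Theorem 4.1** (Yang et al., 2025, where (iv) is stated for $L\geq2$). *For every BNN of depth $L\ge1$ and every box $\mathbf B$:*

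*(i) $\tau^1_{\rm tighter,cs}(f)=\tau^1_{\rm tighter}(f)$ for every objective $f$;*

*(ii) $\tau^1_{\rm tighter}(f)\ge\tau^1(f)$ for every objective $f$;*

*(iii) $\tau^1_{\rm tighter,cs}(f)\ge\tau_{\rm LP}(f)$ for every affine $f$;*

*(iv) the inequality in (ii) is strict for some affine $f$. Specifically,*
$$\tau^1_{\rm tighter}(f_\star)\ \ge\ -\tfrac12\varepsilon N\ >\ -\varepsilon N\ \ge\ \tau^1(f_\star). \tag{4}$$

Parts (ii)–(iv) are proved in Appendix A.2, and part (i) in Appendix A.3. The tautologies are needed only in the proof of (iii). Splitting $yz\ge0$ into $p_{\pm1}\ge0$ is already enough for the strict improvement (iv).

## 5 Conclusion and future works

The standard first-order relaxation enforces $yz\ge0$ only on average, so it accepts a neuron that answers by tossing a fair coin. Placing that neuron in the first layer lets us choose its input freely, and forward propagation then satisfies all other constraints.

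Like the objective of Yang et al., $f_\star$ involves two consecutive layers. It would be useful to know when strictness also holds for classification margins, which depend on the last hidden layer alone.

## A Theoretical discussion

### A.1 Two forward passes

*Proof of Theorem 3.1.* Take the input $\mathbf x_0=\bar{\mathbf x}+\varepsilon s\mathbf w\in\mathbf B$, at which $Z=u$. Extend it to two points $\mathbf x^+$ and $\mathbf x^-$ as follows. In $\mathbf x^\pm$, set $Y=\pm1$. Then give every other neuron, layer after layer, the sign of its own pre-activation. For a polynomial $g$, let
$$E(g)=\tfrac12\big(g(\mathbf x^+)+g(\mathbf x^-)\big).$$

Every generator of $\mathcal C$ is nonnegative at both points, except the constraint $yz=YZ$ of the chosen neuron. That constraint takes the values $u$ and $-u$, so $E(yz)=0$. Hence $E\ge0$ on $\mathcal C$.

By (2), $f_\star(\mathbf x^+)=0$ and $f_\star(\mathbf x^-)=-2u$. Thus $f_\star-\lambda\in\mathcal C$ implies $\lambda\le E(f_\star)=-u$. Since $c\ge0$, this proves (3).

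If $\mathbf B=[-1,1]^{n_0}$, then $u=N+sb$. So $f_\star=\ell_s$ is a constraint of the LP, and $\tau_{\rm LP}(f_\star)\ge0$. ∎

**Remark A.1** (not used in the proofs). The moment matrix of Yang et al. (2025, Appendix A.1) covers only $\mathbf x_{L-1}$ and one last-layer neuron. It sets the mean of $\mathbf x_{L-1}$ equal to that neuron's weight vector, which the earlier layers may forbid.

For example, take $L=2$, $\mathbf B=[-1,1]$, two first-layer neurons with $z_1=x_0-\frac12$ and $z_2=-x_0-\frac12$, and last-layer weights $(1,1)$. A feasible extension would be a linear functional $E$, nonnegative on $\mathcal C$, with $E(1)=E(y_1)=E(y_2)=1$. Then $E((1-y_k)^2)=0$, so Cauchy–Schwarz gives $E(z_k)=E(y_kz_k)\ge0$ for $k=1,2$. This contradicts $z_1+z_2=-1$.

### A.2 Certificates in the tightened cone

*Proof of Theorem 4.1 (ii)–(iv).* By (1), every neuron satisfies
$$p_1+p_{-1}=2yz,\qquad p_s+q_s=\ell_s\quad(s=\pm1). \tag{5}$$

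*(ii)* The first identity gives $\mathcal C\subseteq\mathcal T$.

*(iii)* If $v$ is a neuron or one of the $t_k$, then
$$1\pm v=\tfrac12(1\pm v)^2+\tfrac12(1-v^2). \tag{6}$$
By (5) and (6), every LP constraint lies in $\mathcal T_{\rm cs}$. The LP is feasible, because a forward pass from $\bar{\mathbf x}$ satisfies $p_s,q_s\geq0$ and hence $\ell_s\geq 0$. Its feasible set is bounded, so $\tau_{\rm LP}(f)$ is finite. Farkas' lemma now gives $f-\tau_{\rm LP}(f)\in\mathcal T_{\rm cs}$.

*(iv)* For the neuron and sign chosen in Section 3,
$$f_\star+\tfrac12\varepsilon N=(Y-1)Z+\frac\varepsilon2\sum_{k\in K}\Big[(1+Y-T_k)^2+(1-Y^2)+(1-T_k^2)\Big]. \tag{7}$$
Indeed, the bracket equals $2(1+Y)(1-T_k)+1$, and $\varepsilon\sum_{k\in K}(1-T_k)=u-Z$. So the right side is $(Y-1)Z+(1+Y)(u-Z)+\frac12\varepsilon N$, which equals the left side by (2).

Since $(Y-1)Z=p_s$, $Y^2=y^2$ and $T_k^2=t_k^2$, the right side of (7) lies in $\mathcal T$. Together with (3), this proves (4). ∎

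### A.3 Completing squares within the blocks

**Lemma A.1.** *A local polynomial $\sigma$ that is nonnegative everywhere is a sum of squares, each having its variables in one block.*

*Proof.* List the variables layer by layer, in the order
$$\mathbf x_0,\ \dots,\ \mathbf x_{L-2},\ \mathbf x_L,\ \mathbf x_{L-1},$$
or $\mathbf x_0,\mathbf x_1$ if $L=1$. From the list of blocks, each variable $v$ and all the later variables that share a block with it lie together in a single block $I_v$.

Let $v$ be the first variable occurring in $\sigma$. Write $\sigma=av^2+2vh+\rho$, where $a\in\mathbb R$, $h$ is affine, and $h,\rho$ involve only later variables. Since $\sigma$ is local, the variables of $h$ lie in $I_v$. Since $\sigma$ is nonnegative and depends on $v$, we have $a>0$. Therefore
$$\sigma=a\,(v+h/a)^2+\big(\rho-h^2/a\big).$$
The first term is a square in the variables of $I_v$. The second is local and involves only later variables. It is also nonnegative, being the value of $\sigma$ at $v=-h/a$. Repeat with the second term until only a nonnegative constant remains. ∎

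*Proof of Theorem 4.1 (i).* Suppose $f-\lambda\in\mathcal T$. Write $f-\lambda=\sigma+g$, where $\sigma$ is a sum of squares and $g$ is a nonnegative combination of constraint polynomials. Then $\sigma=f-\lambda-g$ is local and nonnegative, so Lemma A.1 gives $f-\lambda\in\mathcal T_{\rm cs}$. The converse follows from $\mathcal T_{\rm cs}\subseteq\mathcal T$. ∎

The same argument gives $\tau^1_{\rm cs}=\tau^1$. The proofs of (i) and (ii) also apply unchanged to any input region described by local constraints, such as a Euclidean ball intersected with $[-1,1]^{n_0}$.
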